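\documentclass[12pt]{article}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}

\title{A Sharp Correlation Threshold for Posterior Contraction of One Group Global-Local Shrinkage Priors in the Sparse Normal Means Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a vector of $n$ normal means, of which at most $q_n$ are non-zero, with $q_n$ unknown. Paul and Chakrabarti proved that empirical Bayes and full Bayes posteriors based on global-local priors contract at the near-minimax rate $q_n\log n$ when the errors are independent. We keep the usual posterior, computed as if the errors were independent, and determine how much unknown correlation it tolerates.

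Suppose that the global parameter is estimated by marginal maximum likelihood or is given a prior. We prove contraction at the rate $q_n\log(n/q_n)$ for every Gaussian error vector whose root mean square correlation is $o(1/\log(n/q_n))$. For horseshoe-type priors the squared radius has the minimax constant $2$. No structure is imposed on the correlation matrix, and its largest eigenvalue may be any $o(n/\log^2(n/q_n))$. Both thresholds are sharp: at any positive multiple of either one, the posterior can miss the rate by a factor arbitrarily close, on the logarithmic scale, to $n/q_n$. The results cover three parameter beta normal and generalized double Pareto priors of infinite variance. We also give a plug-in estimate of the global parameter that attains the minimax constant under arbitrary dependence. The main tool is a one-sided law of large numbers for exponentials of correlated normal variables, which holds in situations where the two-sided law is false.
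\end{abstract}

\section{Introduction}
Large collections of test statistics are commonly analysed through the normal means model
\begin{equation}\label{model}
X_i=\theta_i+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,1),\qquad i=1,\dots,n.
\end{equation}
The true mean $\bt_0$ is taken to lie in $l_0[q_n]$, the set of vectors with at most $q_n=o(n)$ non-zero entries. For independent errors the minimax risk under squared $L_2$ loss is $(2+o(1))q_n\log(n/q_n)$ \citep{DJHS}. A popular Bayesian treatment uses a one-group global-local prior,
\begin{equation}\label{prior}
\theta_i\mid\lambda_i,\tau\stackrel{ind}{\sim}\mathcal N(0,\lambda_i^2\tau^2),\qquad
\lambda_i^2\stackrel{iid}{\sim}\pi_1,\qquad \pi_1(u)=Ku^{-a-1}L(u),
\end{equation}
with $a>0$ and $L$ slowly varying. The horseshoe of \citet{CPS} has $a=\frac12$. Other examples are the three parameter beta normal priors \citep{ADC} and the generalized double Pareto priors \citep{ADL}.

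When $\tau$ is tuned using $q_n$, minimax contraction was proved by \citet{PKV} for the horseshoe and by \citet{GC} for a broad class of the form \eqref{prior}. For unknown $q_n$, \citet{PSV} obtained the rate $q_n\log n$ for the horseshoe, with $\tau$ given by a plug-in estimator, by the maximum marginal likelihood estimator (MMLE), or by a prior. \citet{PC} extended these three results when $q_n\propto n^\beta$. Their Theorem 1 treats a plug-in estimator for $a\ge\frac12$. Their Theorems 2 and 3 treat the MMLE and the full Bayes posterior for three parameter beta normal priors with $a=\frac12$, and they ask whether generalized double Pareto priors behave in the same way. Finer results are also available. \citet{Song} studied how the tail of the prior affects the contraction constant and obtained sharp minimaxity for very heavy tails. \citet{BCV} located the horseshoe MMLE up to a sharp constant and applied this to testing. \citet{Han} compared higher-order risks at the best deterministic $\tau$.

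These results for the normal means model assume independent errors. In applications the statistics are often correlated in an unknown way, and \citet{SS} show that this can badly distort empirical Bayes estimates. Some theory exists for other procedures. \citet{BN} prove contraction for a two-groups empirical Bayes posterior under an exponential moment condition; for Gaussian errors it forces the correlation matrix to have bounded operator norm. \citet{HZ} study nonparametric estimation of the prior from a likelihood that ignores the correlations, with rates governed by that norm. \citet{KG} find the minimax rate under equicorrelation. We know of no corresponding contraction theorem for one-group priors with a data-driven $\tau$.

Our main result identifies the amount of correlation at which these posteriors break down. For a correlation matrix $\Sigma$ put
\[
\bar\rho(\Sigma)=\Big(\frac1{n^2}\sum_{i,j=1}^n\Sigma_{ij}^2\Big)^{1/2}.
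\]
Apart from the diagonal terms, this is the root mean square correlation of \citet{Efron}. Theorems \ref{th:mmle} and \ref{th:fb} show that the MMLE and full Bayes posteriors contract at the rate $q_n\log(n/q_n)$, for all $a\in(0,1)$, as soon as
\begin{equation}\label{cond}
\bar\rho(\Sigma_n)\log(n/q_n)\to0 .
\end{equation}
They contain Theorems 2 and 3 of \citet{PC}, and answer their question on generalized double Pareto priors for $a<1$. Theorem \ref{th:sharp} shows that the order in \eqref{cond} cannot be relaxed. For equicorrelated errors, \eqref{cond} is necessary and sufficient. The breakdown is caused by the use of the marginal likelihood. Indeed, Theorem \ref{th:plug} shows that a suitable plug-in estimator works for every joint law of the errors.

The difficulty is the following. Earlier proofs show that the score for $\tau$, summed over the zero means, is close to its expectation, which is slightly negative. Under \eqref{cond} this approximation is false. For example, the errors may consist of only $\log^3n$ independent values, each repeated many times, whereas the expectation depends on values of size $\sqrt{2\log(n/q_n)}$. We prove that the sum can deviate appreciably in only one direction, and that this direction is harmless.

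Section \ref{sec:2} gives the contraction theorems for the three treatments of $\tau$, together with this one-sided law. Section \ref{sec:3} deals with sharpness, and Section \ref{sec:4} contains concluding remarks. The remaining proofs are in the Appendix.

\subsection{Notations}
We put $\ell=\ell_n=\log(n/q_n)$ and $\zeta=\sqrt{2\ell}$, and often write $q$ for $q_n$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences. The notation $x_n\lesssim y_n$ means $x_n\le Cy_n$ for large $n$. The standard normal density is $\phi$. The operator and Frobenius norms are $\|\cdot\|_{op}$ and $\|\cdot\|_F$.

\section{Contraction rate of the posterior distribution under dependent errors}\label{sec:2}
Let $g_\tau$ be the prior density of $\theta_i$ given $\tau$, and set
\[
\psi_\tau(x)=\int\phi(x-t)g_\tau(t)\,dt,\qquad p_\tau=\prod_{i=1}^n\psi_\tau(X_i).
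\]
Whatever the true law of the errors, $\Pi_\tau(\cdot\mid\X)$ is the distribution with density $p_\tau^{-1}\prod_i\phi(X_i-\theta_i)g_\tau(\theta_i)$. Thus none of the procedures uses or estimates the correlations. We work with two assumptions on the prior, the first of which is that of \citet{PC}.

\medskip\noindent\textbf{Assumption 1.} $L$ is bounded on $(0,\infty)$ and $\liminf_{u\to\infty}L(u)>0$.

\medskip\noindent\textbf{Assumption 2.} $0<a<1$, $L$ is bounded, and $L(u)=L_\infty+O(u^{-b})$ as $u\to\infty$, for some $L_\infty>0$ and $b>0$.

\medskip
For three parameter beta normal priors $L(u)=(1+1/u)^{-c}$. For generalized double Pareto priors $L(u)\propto\int_0^\infty z^ae^{-z-c\sqrt{z/u}}\,dz$; see \citet{GTGC}. Both families satisfy Assumption 2 when $a<1$, as do the half-$t$ and inverse gamma families.

\subsection{Empirical Bayes Procedure: a plug-in estimator}
Let $|X|_{(1)}\ge\dots\ge|X|_{(n)}$ be the ordered absolute observations, and define $u_k>0$ by
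\[
u_k^2=2\log(n/k)+4\log\log(n/k).
\]
Let $\widehat k$ be the largest integer $k\le n/\log n$ with $|X|_{(k)}\ge u_k$, and let $\widehat k=1$ if there is none. Put
\begin{equation}\label{plug}
\widehat\tau=\exp\Big\{-\frac{u_{\widehat k}^2}{4\min(a,1)}\Big\}.
\end{equation}
Step-up counts were used for adaptive estimation by \citet{ABDJ}. Raising the thresholds to guard against dependence is an idea of \citet{BY}.

\begin{theorem}\label{th:plug}
Let the prior \eqref{prior} satisfy Assumption 1 with any $a>0$, and let $1\le q_n\le n/\log n$. Suppose that each $\epsilon_i$ is standard normal, their joint law being arbitrary. Then, for $\widehat\tau$ in \eqref{plug} and every $\delta>0$,
\[
\sup_{\bt_0\in l_0[q_n]}\E_{\bt_0}\Pi_{\widehat\tau}\Big(\|\bt-\bt_0\|^2>\{2\max(a,1)+\delta\}\,q_n\ell_n\,\Big|\,\X\Big)\to0 .
\]
\end{theorem}

The proof uses only first moments of sums over the coordinates, which is why dependence plays no role in it.

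\subsection{Empirical Bayes Procedure: the maximum marginal likelihood estimator}
From now on $q_n\to\infty$ and $q_n=o(n)$. The MMLE $\widehat\tau_n$ is any maximizer of $p_\tau$ over an interval $\T_n$ satisfying the following condition.

\medskip\noindent\textbf{(D1)} $\T_n=[\underline\tau_n,\overline\tau_n]\subset(0,1]$, with $\underline\tau_n^{2a}=o(q_n/n)$ and $q_n/n\lesssim\overline\tau_n^{2a}$.

\medskip
The interval $[n^{-1/(2a)},1]$ satisfies (D1) for every such sequence $q_n$. For $a=\frac12$ it is the interval of \citet{PSV}. The interval $[1/n,1/\log n]$ of \citet{PC} satisfies (D1) in their setting. Define
\[
c_a=\max\{1,\ a/(1-a)\},
\]
so that $c_a=1$ for $a\le\frac12$.

\begin{theorem}\label{th:mmle}
Let $\X\sim\mathcal N_n(\bt_0,\Sigma_n)$, where the correlation matrices $\Sigma_n$ satisfy \eqref{cond}. Under Assumption 2 and (D1), for every $\delta>0$,
\[
\sup_{\bt_0\in l_0[q_n]}\E_{\bt_0}\Pi_{\widehat\tau_n}\Big(\|\bt-\bt_0\|^2>(2c_a+\delta)\,q_n\ell_n\,\Big|\,\X\Big)\to0 .
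\]
\end{theorem}

\begin{remark}\label{rem:op}
The matrices $\Sigma_n$ may be singular. Since $\bar\rho(\Sigma)^2\le\|\Sigma\|_{op}/n$, condition \eqref{cond} holds whenever $\|\Sigma_n\|_{op}=o(n/\ell_n^2)$. This allows independent blocks of size $o(n/\ell_n^2)$ with arbitrary correlations inside each block. Condition \eqref{cond} also holds for every stationary sequence whose correlation at lag $k$ is $o(1/\log k)$, and hence for long memory with any polynomial decay.
\end{remark}

The correlations are handled by the following one-sided law of large numbers.

\begin{lemma}\label{lem:key}
Fix $\alpha<2$. Consider a sequence of centred Gaussian vectors $(Y_1,\dots,Y_N)$ such that $N^{-2}\sum_{i,j}\mathrm{Cov}(Y_i,Y_j)^2\to0$. Put
\[
Z(t)=\frac1N\sum_{i=1}^N\cosh(tY_i)e^{-t^2\mathrm{Var}(Y_i)/2},\qquad S_0=\int_0^1\{Z(t)-1\}\,t^{-1-\alpha}\,dt .
\]
Then $P(S_0>\eta)\to0$ for every $\eta>0$.
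\end{lemma}

\begin{proof}
Write $Y_i=\langle v_i,G\rangle$, with $G$ standard normal in $\mathbb R^N$, and let $e_h=e^{\langle h,G\rangle-\|h\|^2/2}$. Put $D=1+\E|S_0|$ and $S=S(G)=S_0/D$. Define a symmetric measure $\nu$ by
\[
\int f\,d\nu=\frac1{2DN}\sum_{i=1}^N\int_{-1}^1f(tv_i)|t|^{-1-\alpha}\,dt .
\]
Then $S=\int\{\frac12(e_h+e_{-h})-1\}\,\nu(dh)$. So $S$ is a smooth convex function of $G$, with $\E S=0$ and $\E|S|\le1$. The matrix $\Gamma=\int hh^T\nu(dh)$ equals $\{(2-\alpha)DN\}^{-1}\sum_iv_iv_i^T$, and the hypothesis gives $\|\Gamma\|_F\to0$. For each fixed vector in the sequence, $\nu$ has bounded support and finite second moment. Hence $S$ and its derivatives grow at most exponentially, which justifies the interchanges and integrations by parts below.

Expanding $S$ around $G$ gives $S(G+h)=S+A_h+R_h$, where
\[
A_h=\langle h,\nabla S\rangle,\qquad R_h=\int e_k\big(e^{\langle h,k\rangle}-1-\langle h,k\rangle\big)\nu(dk)\ge0 .
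\]

\noindent\textbf{Step-1} (the linear term). Let $\mathcal L=\Delta-\langle G,\nabla\rangle$ be the Ornstein--Uhlenbeck generator. Since $\mathcal Le_{tv}=-t\,\partial_te_{tv}$,
\[
-\mathcal LS_0=\int_0^1Z'(t)t^{-\alpha}dt=Z(1)-1+\alpha S_0 .
\]
Thus $\E|\mathcal LS|\le2+|\alpha|$. Gaussian integration by parts gives
\[
\E\frac{\|\nabla S\|^2}{1+S^2}=-\E[\arctan(S)\,\mathcal LS]\le C,
\]
and therefore
\begin{equation}\label{k1}
\E\int\frac{A_h^2}{1+S^2}\,\nu(dh)\le C\|\Gamma\|_{op}\to0 .
\end{equation}

\noindent\textbf{Step-2} (a change of measure). Let $F$ be a fixed smooth function with $F'$ supported in a bounded interval $[-s_0,s_0]$. Then
\[
|F(s+y)+F(s-y)-2F(s)|\le C_F\,y^2/(1+s^2).
\]
For $|s|\le2s_0$ this is Taylor's formula. For $|s|>2s_0$ the left side is bounded, and it vanishes unless $|y|\ge|s|/2$. Now $\E[e_hf(G)]=\E f(G+h)$, so
\[
\E[SF(S)]=\E\int\Big\{\tfrac12F(S(G+h))+\tfrac12F(S(G-h))-F(S)\Big\}\nu(dh).
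\]
Put $U_h=S+A_h$. The last two displays, \eqref{k1} and the symmetry of $\nu$ yield
\begin{equation}\label{k2}
\E[SF(S)]=\E\int\{F(U_h+R_h)-F(U_h)\}\,\nu(dh)+o(1).
\end{equation}

\noindent\textbf{Step-3} (moderate values of the remainder). Fix $m\ge1+2|\alpha|$. Considering $y\le m$ and $y>m$ separately, we have
\[
e^y-1-y\le e^my^2+m^{-1}y(e^y-1),\qquad y\in\mathbb R.
\]
Let $R_h^0=e^m\int e_k\langle h,k\rangle^2\nu(dk)$, so that $\E\int R_h^0\,\nu(dh)=e^m\|\Gamma\|_F^2\to0$. For $v=\pm v_i$ and $t>0$, the function $t\mapsto R_{tv}$ is non-decreasing and $R_{tv}\le R^0_{tv}+m^{-1}t\,\partial_tR_{tv}$.

Let $Q>0$ depend on $G$ only. Multiply the last inequality by $1\{R_{tv}\le Q\}t^{-1-\alpha}$ and integrate, using
\[
\int_0^1t^{-\alpha}\partial_t(R_{tv}\wedge Q)\,dt=(R_v\wedge Q)+\alpha\int_0^1(R_{tv}\wedge Q)t^{-1-\alpha}dt .
\]
There is no boundary term at $0$, because $R_{tv}=O(t^2)$. Summing over $v$ with weights $1/(2DN)$ gives
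\[
\int R_h1\{R_h\le Q\}\,d\nu\le\int R_h^0\,d\nu+\frac1m\Big\{Q+|\alpha|\int(R_h\wedge Q)\,d\nu\Big\}.
\]
As $|\alpha|/m\le\frac12$, this implies
\begin{equation}\label{k3}
\frac1Q\int R_h1\{R_h\le Q\}\,d\nu\le\frac2Q\int R_h^0\,d\nu+\frac2m\big\{1+|\alpha|\,\nu(R_h>Q)\big\}.
\end{equation}

\noindent\textbf{Step-4} (two test functions). Fix $u>1$, and take $Q=3u+6+2|S|$ and $\mathcal E=\{S\le2u+2\}$. Call a pair $(G,h)$ regular if $|A_h|\le1+|S|/2$. By \eqref{k1}, the other pairs have $P\otimes\nu$-measure $o(1)$.

First apply \eqref{k2} to a non-decreasing $F$ which is $0$ on $(-\infty,3u+4]$ and $1$ on $[3u+5,\infty)$. The integrand is non-negative. For a regular pair with $G\in\mathcal E$ we have $-1-\frac32|S|\le U_h\le3u+4$, so the integrand equals $1$ if also $R_h>Q$. Hence
\begin{equation}\label{k4}
\E[1_{\mathcal E}\,\nu(R_h>Q)]\le1+o(1).
\end{equation}

Next let $F\ge0$ be smooth and supported in $[0,u]$. We claim that, for regular pairs,
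\begin{equation}\label{k5}
F(U_h+R_h)-F(U_h)\le C_{F,u}\,1_{\mathcal E}\,(R_h/Q)\,1\{R_h\le Q\}.
\end{equation}
The left side can be positive only if $0\le U_h+R_h\le u$. In that case $U_h\le u$, which forces $S\le2u+2$, and $R_h\le u+1+\frac32|S|\le Q$. If $S\ge-4$, then $Q$ is bounded, and \eqref{k5} holds because $F$ is Lipschitz. If $S<-4$, then $R_h\ge-U_h\ge|S|/4\ge c_uQ$, and \eqref{k5} holds because $F$ is bounded.

Combining \eqref{k2}--\eqref{k5} gives $\limsup\E[SF(S)]\le2C_{F,u}(1+|\alpha|)/m$. Since $m$ is arbitrary and $SF(S)\ge0$, we get $\E[SF(S)]\to0$. Choose $F=1$ on $[\eta,u-1]$, and note that $P(S>u-1)\le1/(u-1)$. As $u$ is arbitrary,
\begin{equation}\label{k6}
P(S>\eta)\to0\qquad\text{for every }\eta>0 .
\end{equation}

\noindent\textbf{Step-5} (removing the normalization). Along a subsequence on which $D$ is bounded, \eqref{k6} proves the lemma. So suppose $D\to\infty$. Then $\E S_-=\frac12\E|S|\to\frac12$. Marginals of log-concave functions are log-concave \citep{Prekopa}. Since $S$ is convex in $G$, it follows that $s\mapsto P(S\le s)$ is log-concave.

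Let $p=P(S\le-\frac14)$. From $P(S\le2)\ge\frac12$ and log-concavity,
\[
P(S\le-\tfrac14-y)\le p\,(2p)^{4y/9},\qquad y>0.
\]
If $p\to0$ along a subsequence, then $\limsup\E S_-\le\frac14$ along it, which is a contradiction. Thus $p\ge c>0$ eventually. Log-concavity between $-\frac14$ and $\eta$ now gives $P(S\le0)\ge c^{4\eta}P(S\le\eta)$. Using \eqref{k6} and then letting $\eta\downarrow0$, we obtain $P(S_0\le0)\to1$.
\end{proof}

\begin{remark}
The two-sided statement is false. If the $Y_i$ are independent with variance $\log^2N$ and $\alpha=-1$, then $S_0\to-1$ in probability. The variable $Z(t)$ is the symmetrized total mass of a Gaussian multiplicative chaos, and the shift used in Step-2 is standard in that subject. The convergence theorem of \citet{Shamov} assumes uniform integrability, which fails in this example. Step-3 takes its place: after averaging over $t$, a shift has either a negligible effect on $S$ or a very large one.
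\end{remark}

Lemma \ref{lem:key} leads to the following comparison, proved in the Appendix.

\begin{lemma}\label{lem:comp}
In the setting of Theorem \ref{th:mmle}, fix $\delta>0$. There are $c,\eta>0$ such that the following holds with probability tending to one, uniformly in $\bt_0\in l_0[q_n]$. For every $\tau\in\T_n$ there is an interval $J(\tau)\subset\T_n$ of the form $[t,(1+\eta)t]$ with
\begin{equation}\label{comp}
p_\tau\,\Pi_\tau\big(\|\bt-\bt_0\|^2>(2c_a+\delta)q_n\ell_n\mid\X\big)\le e^{-cq_n}\inf_{\tau'\in J(\tau)}p_{\tau'} .
\end{equation}
\end{lemma}

Theorem \ref{th:mmle} follows at once on taking $\tau=\widehat\tau_n$, because $p_{\tau'}\le p_{\widehat\tau_n}$ on $\T_n$.

\subsection{A Full Bayes Approach}
Now let $\tau$ have a prior $\pi_{2n}$ supported on $\T_n$. The posterior is
\[
\Pi(\cdot\mid\X)=\int p_\tau\Pi_\tau(\cdot\mid\X)\,\pi_{2n}(d\tau)\Big/\int p_\tau\,\pi_{2n}(d\tau).
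\]
We consider two alternative conditions.

\medskip\noindent\textbf{(D2)} For each fixed $\eta>0$, the infimum of $\pi_{2n}([t,(1+\eta)t])$ over all such intervals contained in $\T_n$ is at least $e^{-o(q_n)}$.

\medskip\noindent\textbf{(D3)} For some constant $A>1$, $\ \pi_{2n}\{\tau:A^{-1}\le n\tau^{2a}/(q_n\ell_n^a)\le A\}\ge e^{-Aq_n}$ for large $n$.

\medskip
On $[n^{-1/(2a)},1]$, the uniform and truncated half-Cauchy priors satisfy (D2) if $q_n/\log n\to\infty$. The density proportional to $1/\tau$ satisfies it if $q_n/\log\log n\to\infty$. For $a=\frac12$, (D3) is implied by condition (C3) of \citet{PC}.

\begin{theorem}\label{th:fb}
Assume the setting of Theorem \ref{th:mmle}. Then
\[
\sup_{\bt_0\in l_0[q_n]}\E_{\bt_0}\Pi\big(\|\bt-\bt_0\|^2>Mq_n\ell_n\mid\X\big)\to0
\]
\textup{(a)} for every $M>2c_a$, if (D2) holds; \textup{(b)} for a sufficiently large constant $M$, if (D3) holds.
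\end{theorem}

\section{Sharpness of the condition on the correlations}\label{sec:3}
The next theorem shows that the rate is lost abruptly at the boundary of \eqref{cond}. We assume $\log(1/\overline\tau_n)=o(\ell_n)$, so that the upper end of $\T_n$ does not itself encode the sparsity. This holds for $\overline\tau_n=1$, and for $\overline\tau_n=1/\log n$ when $q_n\propto n^\beta$.

\begin{theorem}\label{th:sharp}
Suppose that Assumption 2 and (D1) hold, and that $\log(1/\overline\tau_n)=o(\ell_n)$. Let $\Pi^*$ be either the MMLE posterior or a full Bayes posterior satisfying (D2). Let $\X\sim\mathcal N_n(\mathbf 0,\Sigma_n)$ and fix $\gamma\in(0,1)$. Then
\begin{equation}\label{fail}
\liminf_{n\to\infty}\E_{\mathbf 0}\Pi^*\big(\|\bt\|^2\ge q_n(n/q_n)^{1-\gamma}\mid\X\big)>0
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[\textup{(a)}] all off-diagonal entries of $\Sigma_n$ equal $\rho_n\in[0,1]$, and $\liminf\rho_n\ell_n>0$;
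\item[\textup{(b)}] $c_0>0$ is arbitrary, and $\Sigma_n$ is a suitable sequence of correlation matrices with $\|\Sigma_n\|_{op}\le c_0n/\ell_n^2$ for large $n$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof also applies along subsequences. Under equicorrelation, therefore, these posteriors contract at the rate $q_n\ell_n$ if and only if $\rho_n\ell_n\to0$. More generally, contraction holds uniformly over $\{\Sigma:\bar\rho(\Sigma)\le\varrho_n\}$ if and only if $\varrho_n\ell_n\to0$. By Remark \ref{rem:op} and part (b), it holds uniformly over $\{\Sigma:\|\Sigma\|_{op}\le\varkappa_n\}$ if and only if $\varkappa_n=o(n/\ell_n^2)$. Equicorrelation is not the worst case for the operator norm, since it causes failure only when that norm reaches order $n/\ell_n$. When $q_n\propto n^\beta$, \eqref{fail} excludes the near-minimax rate too, and indeed every rate $n^{1-c}$.
\end{remark}

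\section{Concluding remarks}\label{sec:4}
Adaptive one-group posteriors keep their contraction rate under very strong unknown correlation. Likelihood-based choices of $\tau$ can fail once the root mean square correlation reaches order $1/\log(n/q_n)$, while the estimator \eqref{plug} remains valid under any dependence.

Some limits of these results should be noted. The word minimax refers to the benchmark for independent errors; a particular correlation matrix may permit a faster rate \citep{KG}. Our thresholds are sharp over classes of matrices and within the equicorrelated family, but \eqref{cond} need not be necessary for every individual sequence $\Sigma_n$. We do not claim that the constants exceeding $2$ are best possible. Theorems \ref{th:mmle} and \ref{th:fb} do not cover $a\ge1$, or the horseshoe+ prior, for which $L$ is unbounded. Finally, we have not considered the multiple testing results of \citet{PC}. It would be interesting to know whether the same threshold governs them.

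\appendix
\section{Appendix}
To prove statements that are uniform in $\bt_0$, we take an arbitrary sequence $\bt_0\in l_0[q_n]$. Let $I_0=\{i:\theta_{0i}=0\}$, so that $|I_0|\sim n$. Put
\[
\Lambda_t(x)=\cosh(tx)e^{-t^2/2},\qquad r_\tau(x)=\frac{\psi_\tau(x)}{\phi(x)}=\int\Lambda_t(x)g_\tau(t)\,dt .
\]
For a standard normal $\epsilon$ we have $\E\Lambda_t(\epsilon)=1$ and
\begin{equation}\label{trunc}
\E[\Lambda_t(\epsilon)1\{|\epsilon|\le T\}]=P(|\epsilon+t|\le T)\le e^{-(|t|-T)_+^2/2}.
\end{equation}
Also $g_\tau(t)=\tau^{-1}g_1(t/\tau)$, where $g_1(t)=K\int_0^\infty u^{-a-3/2}\phi(t/\sqrt u)L(u)\,du$. Under Assumption 1, the substitution $u=t^2v$ gives, for $\tau\le1$,
\begin{equation}\label{tail}
g_\tau(t)\le C\tau^{2a}|t|^{-1-2a}\quad(t\ne0),\qquad g_\tau(t)\ge c\tau^{2a}|t|^{-1-2a}\quad(|t|\ge1).
\end{equation}
Given $\X$, $\tau$ and $\kappa_i=1/(1+\lambda_i^2\tau^2)$, the posterior law of $\theta_i$ is $\mathcal N((1-\kappa_i)X_i,1-\kappa_i)$.

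\subsection{Results related to the plug-in estimator}
\begin{proof}[Proof of Theorem \ref{th:plug}]
Let $a_0=\min(a,1)$ and $a_1=\max(a,1)$. Stochastic orders refer to the joint law of $\X$ and a draw $\bt$ from $\Pi_{\widehat\tau}(\cdot\mid\X)$.

\smallskip\noindent\textbf{Step-1} (the count). Let $k_j=2^{-j}n/\log n$ for $j\ge0$. If $\widehat k>2q$ and $k_{j+1}<\widehat k\le k_j$, then more than $k_j/4$ errors satisfy $|\epsilon_i|\ge u_{k_j}$. By Markov's inequality,
\[
P(\widehat k>2q)\le\sum_{j\ge0}\frac{4n}{k_j}e^{-u_{k_j}^2/2}=\sum_{j\ge0}\frac4{(j\log2+\log\log n)^2}\to0 .
\]
On $\{\widehat k\le2q\}$ we have $\widehat\tau^{2a_0}\le Cq/(n\ell^2)$, and hence $\widehat\tau^{2a_0}\log(e/\widehat\tau)\le Cq/(n\ell)$.

\smallskip\noindent\textbf{Step-2} (zero means). For $\tau\le1$ we have $r_\tau(x)\ge r_\tau(0)\ge r_1(0)>0$. By \eqref{tail}, $\int_{|t|\le1}t^2g_\tau(t)dt\le C\tau^{2a_0}\log(e/\tau)$. So, on $\{\widehat k\le2q\}$,
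\[
E(\theta_i^2\mid x,\widehat\tau)\le C\int t^2\Lambda_t(x)g_{\widehat\tau}(t)\,dt\le\frac{Cq}{n\ell}\Big\{e^{|x|}+\int|t|\Lambda_t(x)\,dt\Big\}.
\]
We use this when $|x|\le\zeta$. By \eqref{trunc}, the expression in braces, restricted to this range, has expectation $O(\ell)$. When $|x|>\zeta$ we use $E(\theta_i^2\mid x,\widehat\tau)\le1+x^2$, and $n\E[(1+\epsilon^2)1\{|\epsilon|>\zeta\}]=O(q\zeta)$. Therefore $\sum_{i\in I_0}\theta_i^2=O_P(q\zeta)=o_P(q\ell)$.

\smallskip\noindent\textbf{Step-3} (non-zero means). Fix $\delta>0$, and choose $\eta>0$ with $(1-\eta)(1+\delta)>1$. Suppose $|x|\ge(1+\delta)\sqrt{2\log(\tau^{-2a})}$ and $|x|\ge1$. Splitting at $|t|=\eta|x|$ and using \eqref{tail},
\[
\int(x-t)^2\phi(x-t)g_\tau(t)\,dt\le4x^2e^{-(1-\eta)^2x^2/2}+C\tau^{2a}|x|^{-1-2a}\le C\tau^{2a}|x|^{-1-2a}\le C\psi_\tau(x).
\]
So $E((\theta_i-x)^2\mid x,\tau)\le C$. Since $2\log(\widehat\tau^{-2a})=a_1u_{\widehat k}^2$, the indices $i\notin I_0$ with $|X_i|\ge(1+\delta)\sqrt{a_1}\,u_{\widehat k}$ contribute $O_P(q)$ to $\sum(\theta_i-X_i)^2$.

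Among the remaining indices $i\notin I_0$, the $j$th largest $|X_i|$ is at most $(1+\delta)\sqrt{a_1}\,u_j$. For $j\le\widehat k$ this holds because $u_{\widehat k}\le u_j$. For $\widehat k<j\le q$ it holds because $|X|_{(j)}<u_j$. For these indices, $|\theta_i-X_i|\le|X_i|+|\xi_i|$ with $\xi_i$ standard normal. Finally, $\sum_{j\le q}u_j^2=(2+o(1))q\ell$ and $\sum_{i\notin I_0}\epsilon_i^2=O_P(q)$. The triangle inequality gives
\[
\|\bt-\bt_0\|\le\{(1+\delta)\sqrt{2a_1}+o_P(1)\}\sqrt{q\ell}.
\]
As $\delta$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Lemmas related to the marginal likelihood}
Assumption 2 is in force from here on. Decreasing $b$ if necessary, we may suppose that $a+b<1$ and that $|L(u)-L_\infty|\le Cu^{-b}$ for all $u>0$. The substitution that gave \eqref{tail} then shows that, for a constant $c_\pi>0$,
\begin{equation}\label{dens}
\big|g_\tau(t)-w|t|^{-1-2a}\big|\le Cw\tau^{2b}|t|^{-1-2a-2b},\qquad w=w(\tau):=c_\pi\tau^{2a}.
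\end{equation}
We write $w'=w(\tau')$. Let $\mu(dt)=|t|^{-1-2a}dt$ on $\mathbb R$, and define
\[
B(x)=\int\{\Lambda_t(x)-1\}\mu(dt),\qquad B_T(x)=\int\{\Lambda_t(x)1_{\{|t|\le T\}}-1\}\mu(dt),\qquad V(x)=\frac{(1+|x|)^{-1-2a}}{\phi(x)} .
\]
The function $B_T$ increases with $T$, and $-C\le B_T\le B$ for $T\ge1$. Since $\E V(\epsilon)<\infty$,
\begin{equation}\label{sumV}
\sum_{i=1}^nV(\epsilon_i)=O_P(n).
\end{equation}
The next lemma puts $r_\tau$ approximately in the form $1+wB$, familiar from the two-groups analysis of \citet{JS}.

\begin{lemma}\label{lem:approx}
For all $x$ and all $\tau\le1$,
\[
|r_\tau(x)-1-wB(x)|\le Cw\tau^{2b}V(x),\qquad 1-Cw\le r_\tau(x)\le1+CwV(x).
\]
Moreover, $r_\tau(x)=(1+o(1))\{1+wV(x)\}$ as $\tau\to0$, uniformly in $x$. In particular, $r_\tau/r_{\tau'}\le Cw/w'$ whenever $\tau'\le\tau\le1$ and $\tau'$ is small.
\end{lemma}

\begin{proof}
For $|t|\le1$ we have $|\Lambda_t(x)-1|\le t^2e^{|x|}$. Also,
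\[
\int_{|t|>1}\Lambda_t(x)\mu(dt)=\frac1{\phi(x)}\int_{|t|>1}\phi(x-t)|t|^{-1-2a}dt\sim V(x)\qquad(|x|\to\infty).
\]
Since $2a+2b<2$, it follows that $\int|\Lambda_t(x)-1|\,|t|^{-1-2a-2b}dt\le CV(x)$, that $|B|\le CV$, and that $B(x)/V(x)\to1$ as $|x|\to\infty$. Integrating \eqref{dens} against $|\Lambda_t(x)-1|$ gives the first bound. The second follows from the first and from $r_\tau(x)\ge r_\tau(0)$. For every $x_0$,
\[
\sup_x\frac{w|B-V|}{1+wV}\le w\sup_{|x|\le x_0}|B-V|+\sup_{|x|>x_0}|B/V-1| .
\]
This proves the uniform equivalence, and the bound on the ratio follows.
\end{proof}

In the rest of this subsection and in the next two, the errors are jointly Gaussian and satisfy \eqref{cond}. Let $I_0(T)=\{i\in I_0:|\epsilon_i|\le T\}$ and $\I=I_0(\zeta)$. By Markov's inequality,
\begin{equation}\label{out}
|\I^c|\le q\{1+o_P(1)\},\qquad\sum_{i\notin\I}\epsilon_i^2=O_P(q\zeta)=o_P(q\ell).
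\end{equation}
The first bound below is a one-sided version of the negative drift of the score found by \citet{PSV} for independent errors.

\begin{lemma}\label{lem:sums}
If $T\to\infty$ and $T^2\bar\rho(\Sigma_n)\to0$, then
\begin{align}
\sum_{i\in I_0(T)}B(\epsilon_i)&\le-nT^{-2a}\Big\{\frac1a+o_P(1)\Big\},\label{s1}\\
\sum_{i\in I_0}\int_{|t|\le T}t^2\Lambda_t(\epsilon_i)\mu(dt)&\le nT^{2-2a}\Big\{\frac1{1-a}+o_P(1)\Big\}.\label{s2}
\end{align}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:key} to $(T\epsilon_i)_{i\in I_0}$. The choice $\alpha=2a-2$ gives \eqref{s2}. Since $\mu(|t|>T)=T^{-2a}/a$, the choice $\alpha=2a$ gives
\[
\sum_{i\in I_0}B_T(\epsilon_i)\le-nT^{-2a}\{1/a+o_P(1)\}.
\]
As $B_T\ge-C$, deleting the terms with $|\epsilon_i|>T$ raises this sum by at most $O_P(ne^{-T^2/2})$. By \eqref{trunc}, replacing $B_T$ by $B$ in the remaining terms raises it by $O_P(nT^{-1-2a})$. This proves \eqref{s1}.
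\end{proof}

Put $w_1=\ell^2q/n=\ell^2e^{-\ell}$. Values of $w$ above $w_1$ have negligible likelihood.

\begin{lemma}\label{lem:large}
With probability tending to one, $p_\tau\le e^{-q\ell}p_{\tau'}$ for all $\tau\le1$ and $\tau'$ such that $w>w_1$ and $q/(n\ell)\le w'\le q\ell/n$.
\end{lemma}

\begin{proof}
We have $\log(p_\tau/p_{\tau'})=\sum_i\log\{r_\tau(X_i)/r_{\tau'}(X_i)\}$. By Lemma \ref{lem:approx}, each term is at most $\log(Cw/w')$, and
\[
\log r_\tau\le wB+Cw\tau^{2b}V,\qquad-\log r_{\tau'}\le Cq\ell/n.
\]
The bounds below hold simultaneously in $\tau$ and $\tau'$, with probability tending to one.

\smallskip\noindent\textbf{Case-1}: $\tau^{2b}\le1/\ell$. Let $y=nw/q>\ell^2$. We use \eqref{out} on $\I^c$, and \eqref{sumV} and \eqref{s1} with $T=\zeta$ on $\I$. Since $\ell^{-1}=o(\ell^{-a})$,
\[
\log(p_\tau/p_{\tau'})\le q\{2\log(C\ell y)-cy\ell^{-a}+C\ell\}.
\]
This is at most $-q\ell$ for large $n$, because $y\ell^{-a}\ge y^{1-a/2}\ge\ell^{2-a}$.

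\smallskip
In the other two cases it suffices to show that $\sum_{i\in I_0}\log r_\tau(\epsilon_i)\le-n\ell^{-C}$ for some constant $C$. Indeed, the remaining terms contribute at most $O(q\ell)=O(n\ell e^{-\ell})$.

\smallskip\noindent\textbf{Case-2}: $\ell^{-1/(2b)}<\tau\le\ell^{-1/5}$. Here $w\ge c\ell^{-a/b}$. Apply \eqref{s1} with $T^2=(2a/b+2)\log\ell$, and use $\log r_\tau(x)\le x^2/2$ for $|x|>T$. This gives
\[
\sum_{i\in I_0}\log r_\tau(\epsilon_i)\le-cnwT^{-2a}+w\,O_P(n\ell^{-2b/5})+O_P(nT\ell^{-a/b-1}).
\]
The first term dominates, and the required bound follows.

\smallskip\noindent\textbf{Case-3}: $\ell^{-1/5}<\tau\le1$. We have
\[
\int\cos x\,\{\phi(x)-\psi_\tau(x)\}dx=e^{-1/2}\int(1-e^{-u\tau^2/2})\pi_1(u)\,du\ge c\tau^2.
\]
By Pinsker's inequality, $\E\log r_\tau(\epsilon)\le-c\tau^4\le-c\ell^{-4/5}$.

For an even function $f$, the Hermite expansion gives $|\mathrm{Cov}(f(\epsilon_i),f(\epsilon_j))|\le\Sigma_{ij}^2\mathrm{Var}f(\epsilon)$. So $\widehat P(x)=|I_0|^{-1}\sum_{i\in I_0}1\{|\epsilon_i|>x\}$ has variance at most $C\bar\rho(\Sigma_n)^2e^{-x^2/2}$. The function $\log r_\tau$ is even, and its derivative at $x\ge0$ is $E(\theta_i\mid x,\tau)\in[0,x]$. Therefore
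\[
\sup_\tau\Big|\frac1{|I_0|}\sum_{i\in I_0}\log r_\tau(\epsilon_i)-\E\log r_\tau(\epsilon)\Big|\le\int_0^\infty x\,|\widehat P(x)-\E\widehat P(x)|\,dx=O_P(\bar\rho(\Sigma_n))=o_P(1/\ell).
\]
This completes the proof.
\end{proof}

\subsection{Results related to the contraction rate of the MMLE}
\begin{proof}[Proof of Lemma \ref{lem:comp}]
Let $w_0=\max\{w(\underline\tau_n),q/(n\ell)\}$. By (D1), $w_0=o(q/n)$, and the interval $J_0=\{\tau':w_0\le w'\le2w_0\}$ lies in $\T_n$ for large $n$. If $w>w_1$, Lemma \ref{lem:large} gives \eqref{comp} with $J(\tau)=J_0$. We therefore assume $w\le w_1$. All error terms below are uniform over $w,w'\le w_1$.

Put $\widetilde\theta_i=X_i1\{i\notin\I\}$. By \eqref{out}, $\|\widetilde\bt-\bt_0\|^2=o_P(q\ell)$. Fix $\omega>0$ and let $s=\omega/\zeta^2$. We bound the tilted likelihood
\[
\widetilde p_\tau=p_\tau\,E\big(e^{s\|\bt-\widetilde\bt\|^2}\mid\X,\tau\big),
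\]
which is a product over the coordinates.

\smallskip\noindent\textbf{Step-1} (the likelihood on $\I$). By Lemma \ref{lem:approx} and \eqref{sumV}, replacing $\log r_\tau$ by $\log(1+wB)$ in a sum over $\I$ causes an error $O_P(nw_1^{1+b/a})=o_P(q)$. For $w'\le w$,
\[
\log\frac{1+wB}{1+w'B}\le\frac{(w-w')B}{1+w'B}\le(w-w')B .
\]
Hence \eqref{s1} gives
\begin{equation}\label{A}
\sum_{i\in\I}\log\frac{r_\tau(\epsilon_i)}{r_{\tau'}(\epsilon_i)}\le-n(w-w')\zeta^{-2a}\Big\{\frac1a+o_P(1)\Big\}+o_P(q)\qquad(w'\le w).
\end{equation}
For either order of $w$ and $w'$, Lemma \ref{lem:approx} and \eqref{sumV} give
\begin{equation}\label{A2}
\sum_{i\in\I}\log\frac{r_\tau(\epsilon_i)}{r_{\tau'}(\epsilon_i)}\le(w+w')\,O_P(n).
\end{equation}

\smallskip\noindent\textbf{Step-2} (the tilt on $\I$). We have $E(e^{s\theta_i^2}\mid x,\tau)=1+H_\tau(x)/r_\tau(x)$, where $H_\tau(x)=\int(e^{st^2}-1)\Lambda_t(x)g_\tau(t)dt$. For $|t|\le\zeta$, convexity gives $e^{st^2}-1\le(e^\omega-1)t^2/\zeta^2$. So \eqref{tail} and \eqref{dens} imply
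\[
\frac{H_\tau(x)}w\le\frac{e^\omega-1}{\zeta^2}\int_{|t|\le\zeta}t^2\Lambda_t(x)\,d\mu+\frac{C\tau^{2b}}{\zeta^2}\int_{|t|\le\zeta}|t|^{2-2b}\Lambda_t(x)\,d\mu+C\int_{|t|>\zeta}e^{st^2}\Lambda_t(x)\,d\mu .
\]
Sum this over $x=\epsilon_i$, $i\in\I$. The first sum is bounded by \eqref{s2}. The second is $\tau^{2b}O_P(n\zeta^{-2a})$ by Markov's inequality. The third is $O_P(n\zeta^{-1-2a})$, by \eqref{trunc} and the inequality $st^2\le2\omega+2s(|t|-\zeta)^2$, in which $s\to0$. Since $r_\tau\ge1-o(1)$,
\begin{equation}\label{B}
\log E\big(e^{s\sum_{i\in\I}\theta_i^2}\mid\X,\tau\big)\le nw\zeta^{-2a}\Big\{\frac{e^\omega-1}{1-a}+o_P(1)\Big\}.
\end{equation}

\smallskip\noindent\textbf{Step-3} (coordinates outside $\I$). Let $\sigma=(1-2s)^{-1/2}$, so that $\sigma\to1$. By Lemma \ref{lem:approx}, the factor of $\widetilde p_\tau$ at such a coordinate is, uniformly in $x=X_i$,
\[
\int e^{s(x-t)^2}\phi(x-t)g_\tau(t)\,dt=\psi_{\tau/\sigma}(x/\sigma)=(1+o(1))\,\phi(x)\{e^{sx^2}+wV(x)\}.
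\]
If $x^2\le\zeta^2+\zeta$, then $e^{sx^2}\le e^{\omega+o(1)}$. If $x^2>\zeta^2+\zeta$, then
\[
e^{sx^2}/V(x)\le(1+|x|)^3e^{-(1/2-s)x^2}\le C\zeta^3e^{-\ell-\zeta/2}=o(w_0).
\]
Consequently, for $w'\ge w_0$, the factor is at most
\begin{equation}\label{Cc}
(1+o(1))\max\{e^\omega,w/w'\}\,\psi_{\tau'}(x).
\end{equation}

\smallskip\noindent\textbf{Step-4} (choice of $\tau'$). Let $\omega_1=(c_a+\delta)\omega$ and $\omega_2=(c_a+2\delta)\omega$. Since $(c_a+\delta)/a>1/(1-a)$, we can fix $\omega$ so small that
\begin{equation}\label{choice}
\frac{1-e^{-\omega_1}}a>\frac{e^\omega-1}{1-a}.
\end{equation}
If $w<e^{\omega_2}w_0$, take $J(\tau)=J_0$. The right sides of \eqref{A2} and \eqref{B} are then $o_P(q)$. If $w\ge e^{\omega_2}w_0$, take
\[
J(\tau)=\{\tau':we^{-\omega_2}\le w'\le we^{-\omega_1}\}\subset\T_n.
\]
By \eqref{choice}, the sum of the right sides of \eqref{A} and \eqref{B} is then at most $o_P(q)$.

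In both cases $w'\ge w_0$ and $\max\{e^\omega,w/w'\}\le e^{\omega_2}$. Thus \eqref{out} and \eqref{Cc} give $\widetilde p_\tau\le e^{\omega_2q+o_P(q)}p_{\tau'}$ for all $\tau'\in J(\tau)$. By Markov's inequality,
\[
p_\tau\,\Pi_\tau\big(\|\bt-\widetilde\bt\|^2>(c_a+3\delta)q\zeta^2\mid\X\big)\le e^{-\delta\omega q+o_P(q)}\,p_{\tau'} .
\]
Since $\|\widetilde\bt-\bt_0\|^2=o_P(q\ell)$, this yields \eqref{comp} with $7\delta$ in place of $\delta$. The ratio of the endpoints of $J(\tau)$ takes only two values, both larger than $1$. Shortening the intervals if necessary gives a common $\eta$.
\end{proof}

\subsection{Results related to the contraction rate of Hierarchical Bayes}
\begin{proof}[Proof of Theorem \ref{th:fb}]
Let $\bar p=\int p_\tau\,\pi_{2n}(d\tau)$. For every set $J$ of positive prior mass,
\begin{equation}\label{avg}
\inf_{\tau'\in J}p_{\tau'}\le\bar p/\pi_{2n}(J).
\end{equation}

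(a) By (D2) and \eqref{avg}, the right side of \eqref{comp} is at most $e^{-cq+o(q)}\bar p$, uniformly in $\tau$. Integrating over $\tau$ and dividing by $\bar p$ gives the result.

(b) Let $J$ be the set in (D3), and let $\tau'\in J$, so that $w'$ is of exact order $q\ell^a/n$. For $w'\le w\le w_1$, Lemma \ref{lem:approx}, \eqref{out} and \eqref{A} give, with probability tending to one,
\[
\log(p_\tau/p_{\tau'})\le2q\log(Cw/w')-cn(w-w')\ell^{-a}+q .
\]
This is at most $-(A+1)q$ if $w\ge A'q\ell^a/n$ and the constant $A'$ is large. Together with Lemma \ref{lem:large} and \eqref{avg}, it shows that the posterior probability of $\{w\ge A'q\ell^a/n\}$ tends to zero in probability.

Now let $w<A'q\ell^a/n$. By \eqref{B} with $\omega=1$,
\[
\Pi_\tau\Big(\sum_{i\in\I}\theta_i^2>M'q\ell\,\Big|\,\X\Big)\le e^{Cq-M'q/2},
\]
which tends to zero for a large constant $M'$. For the other coordinates, Lemma \ref{lem:approx} gives
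\[
\int e^{(x-t)^2/4}\phi(x-t)g_\tau(t)\,dt=\psi_{\tau/\sqrt2}(x/\sqrt2)\le C(1+|x|)^{-1-2a}\le C\psi_{\tau'}(x)/w'\le e^{\ell}\psi_{\tau'}(x).
\]
Using \eqref{out}, \eqref{A2} and Markov's inequality, we obtain
\[
p_\tau\,\Pi_\tau\Big(\sum_{i\notin\I}(\theta_i-X_i)^2>16q\ell\,\Big|\,\X\Big)\le e^{-4q\ell+2q\ell+O_P(q\ell^a)}p_{\tau'}.
\]
By \eqref{avg} and (D3), the posterior probability of this event also tends to zero. The result follows from $\|\widetilde\bt-\bt_0\|^2=o_P(q\ell)$.
\end{proof}

\subsection{Results related to sharpness}
\begin{proof}[Proof of Theorem \ref{th:sharp}]
Put $w_*=e^{-\gamma\ell/4}$ and $T^2=\gamma\ell/8$. The interval $J=\{\tau:w_*\le w\le2w_*\}$ lies in $\T_n$ for large $n$.

\smallskip\noindent\textbf{Step-1} (a criterion for failure). Suppose that the $\epsilon_i$ are marginally standard normal, and are i.i.d.\ given some random element $W$. Suppose also that the event
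\[
\Omega_n=\big\{\E[B_T(\epsilon_1)\mid W]\ge T^{-2a}\big\}
\]
has probability bounded away from zero. We show that \eqref{fail} follows.

Since $\E\{\Lambda_t(\epsilon)-1\}^2=\cosh(t^2)-1\le\min(1,t^4)e^{t^2}$, Minkowski's inequality gives $\E B_T(\epsilon)^2\le Ce^{T^2}=Cw_*^{-1/2}$. Conditional independence yields
\[
\frac1n\sum_iB_T(\epsilon_i)=\E[B_T(\epsilon_1)\mid W]+O_P(n^{-1/2}w_*^{-1/4}),
\]
and the error is $o_P(T^{-2a})$. For $\tau\in J$, Lemma \ref{lem:approx} and the inequality $\log(1+y)\ge y-y^2$, valid for $y\ge-\frac12$, give
\[
\log r_\tau\ge wB_T-w^2B_T^2-Cw\tau^{2b}V .
\]
The last two terms, summed over $i$, are $o_P(nw_*T^{-2a})$. Thus, on $\Omega_n$ and outside an event of vanishing probability,
\[
\inf_{\tau\in J}\sum_i\log r_\tau(\epsilon_i)\ge\tfrac12nw_*T^{-2a}.
\]
In contrast, Lemma \ref{lem:approx} and \eqref{sumV} give $\sup_{w\le w_*^2}\sum_i\log r_\tau(\epsilon_i)\le O_P(nw_*^2)=o_P(nw_*T^{-2a})$.

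It follows that on $\Omega_n$, outside an event of vanishing probability, the MMLE has $w>w_*^2$. Since $nw_*T^{-2a}/q\to\infty$, (D2) and \eqref{avg} show that on the same event the full Bayes posterior gives probability $1-o(1)$ to $\{w>w_*^2\}$.

The function $\cosh(tx)$ is non-decreasing in $|t|$. Hence, by \eqref{tail},
\[
\Pi_\tau(|\theta_i|\ge1\mid X_i=x)\ge\Pi_\tau(|\theta_i|\ge1\mid X_i=0)\ge cw .
\]
So, given $\X$ and any $\tau$ with $w>w_*^2$, the variable $\|\bt\|^2$ stochastically dominates a $\mathrm{Bin}(n,cw_*^2)$ variable. The mean of the latter is $cne^{-\gamma\ell/2}$. This is of larger order than $ne^{-\gamma\ell}=q(n/q)^{1-\gamma}$, which tends to infinity. This proves \eqref{fail}.

\smallskip\noindent\textbf{Step-2} (part (a)). Write $\epsilon_i=\sqrt{\rho_n}\,W+\sqrt{1-\rho_n}\,\xi_i$, with $W,\xi_1,\dots,\xi_n$ independent standard normal. Then $\E[\Lambda_t(\epsilon_1)\mid W]=\Lambda_{t\sqrt{\rho_n}}(W)$, so
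\[
\E[B_T(\epsilon_1)\mid W]=\rho_n^a\,B_{T\sqrt{\rho_n}}(W).
\]
By hypothesis, $T\sqrt{\rho_n}\ge t_0$ eventually, for some $t_0>0$. Hence $\Omega_n$ contains the fixed event $\{B_{t_0}(W)\ge t_0^{-2a}\}$. This event has positive probability, because $B_{t_0}(x)\to\infty$ as $|x|\to\infty$.

\smallskip\noindent\textbf{Step-3} (part (b)). Let $d=\lceil2\ell^2/c_0\rceil$ and $W\sim\mathcal N_d(\mathbf 0,\mathbf I_d)$. Independently of $W$, draw $v_1,\dots,v_n$ i.i.d.\ uniformly from $\{\pm d^{-1/2}\}^d$, and put $\epsilon_i=\langle v_i,W\rangle$. These errors are marginally standard normal and are i.i.d.\ given $W$.

For fixed $z>0$, consider the event $\{\|W\|^2\ge d+z\sqrt d,\ \sum_kW_k^4\le6d\}$. Its probability has a positive limit, by the central limit theorem and the law of large numbers. On this event, the inequality $\log\cosh y\ge y^2/2-y^4/12$ gives, for $|t|\le T$,
\[
\E[\Lambda_t(\epsilon_1)\mid W]=e^{-t^2/2}\prod_{k=1}^d\cosh\Big(\frac{tW_k}{\sqrt d}\Big)\ge1+\frac{t^2}{2\sqrt d}\Big(z-\frac{T^2}{\sqrt d}\Big).
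\]
Therefore
\[
T^{2a}\,\E[B_T(\epsilon_1)\mid W]\ge\frac{T^2}{2(1-a)\sqrt d}\Big(z-\frac{T^2}{\sqrt d}\Big)-\frac1a .
\]
As $T^2/\sqrt d$ has a finite positive limit, the right side eventually exceeds $1$ if $z$ is large. By Step-1, \eqref{fail} holds after averaging over $v_1,\dots,v_n$.

Given the $v_i$, the errors are Gaussian with correlation matrix $\Sigma_{ij}=\langle v_i,v_j\rangle$. Since $\E\|\sum_iv_iv_i^T-(n/d)\mathbf I_d\|_F^2\le n$ and $\sqrt n=o(n/d)$, with probability tending to one
\[
\|\Sigma\|_{op}=\Big\|\sum_iv_iv_i^T\Big\|_{op}\le2n/d\le c_0n/\ell^2 .
\]
Hence, for every large $n$, some realization of $v_1,\dots,v_n$ satisfies this bound and keeps the expectation in \eqref{fail} above a fixed positive constant.
\end{proof}

\end{document}
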